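# The Price of Isolating Edges When Inferring Contagion Probabilities Using Active Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A natural way to measure an edge probability in the independent cascade model is to activate the tail of the edge and no other in-neighbor of its head. We ask how much this practice costs, compared with experiments that activate several in-neighbors together. For probabilities at most 1/2, relative error $\epsilon\le1/6$ and failure probability at most $1/(10|E|)$, the worst-case loss in the expected number of queries is a factor of $\Theta(\Delta_{\rm in}^{1/3})$, where $\Delta_{\rm in}$ is the maximum indegree. One isolating algorithm, which need not run in polynomial time, achieves this factor on every instance. An explicit network shows that no isolating algorithm does better. We also count distinct queries, allowing unlimited repetition. When indegrees and outdegrees are at most $\Delta$, the worst-case number needed to identify all the probabilities is $\Delta+(1+o(1))\ln\Delta$, whereas isolation is known to need $\Theta(\Delta\log\Delta)$.

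**Keywords:** Independent cascade model; Active inference; Query complexity; Edge coloring

## 1 INTRODUCTION

**Background and Motivation.** Adiga et al. [1] introduced an active query framework for learning the edge probabilities of an independent cascade (IC) model on a known directed network. A query activates a set of nodes and reveals which other nodes become active one step later. Their method is designed to *isolate* edges, so that each observation is a trial of a single edge. Their lower bound likewise assumes that edges are measured separately.

An experimenter could instead *pool* several edges into one observation and separate their effects afterwards. At a single node with unrelated edge probabilities, pooling gives no improvement in order of magnitude, as Lemmas 3.1 and 3.2 show. In a network, however, all nodes share the same queries, and isolating one edge may prevent the isolation of many others. This paper determines the largest loss that such conflicts can cause.

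**Summary of Results.** Results (1) and (2) assume that all probabilities are at most $1/2$, that $\epsilon\le 1/6$ and that $\delta\le 1/(10|E|)$. Let $R$ be the ratio of the largest edge probability to the smallest.

(1) We give an isolating $(\epsilon,\delta)$-approximation algorithm that needs no prior information about the probabilities. On every instance, its expected number of queries is within a factor
$$O\Big(\min\Big\{\Delta_{\rm in}^{1/3},\ \sqrt{R\ln(2\Delta_{\rm in})},\ R\Big\}\Big)$$
of that of any correct algorithm, even an adaptive pooling algorithm tuned to that instance (Theorem 3.4). The algorithm solves linear programs of exponential size.

(2) For each $k\ge2$, we construct an instance with $2k^3$ nodes, $\Delta_{\rm in}\le k^3$ and $R=k^2$ on which every correct isolating algorithm loses a factor of $\Omega(k)$ (Theorem 4.1). Thus the cube root in (1) is tight up to a constant factor, and the exponent in $\sqrt R$ is also tight.

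(3) If indegrees and outdegrees are at most $\Delta$, then $\Delta+\ln\Delta+O(\sqrt{\ln\Delta})$ distinct queries determine all the probabilities. Some networks need $\Delta+(1-o(1))\ln\Delta$ (Theorem 5.2). This result does not bound the number of repetitions.

**Related Work.** The closest work is [1], which groups edges into queries by a *fan-out edge coloring*. We explain in Section 2 that such a coloring does not by itself ensure isolation. The least number of colors is known as the directed star arboricity [2, 8, 13], and Guiduli [13] bounded it by $\Delta+20\log\Delta+84$. Isolation is the reception rule of radio networks. In that setting, Alon et al. [3] showed that serving every edge takes $\Theta(\Delta\log\Delta)$ rounds in the worst case. Silencing random transmitters to resolve collisions goes back at least to [9].

Netrapalli and Sanghavi [17] and Zhang et al. [18] learn IC models from randomly seeded cascades, and their estimators use pooled observations. Amin et al. [7] use active queries to learn the network structure. Halldórsson and Tonoyan [14] compare conflict graphs with additive interference in wireless scheduling. Kandiros et al. [15] express the minimax risk of network experiments through a conflict graph. We know of no earlier tight comparison between isolated and pooled measurement of edge probabilities.

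We borrow inverse sampling from Dagum et al. [11] and a change-of-measure inequality from Kaufmann et al. [16]. Section 5 uses random color lists with the local lemma, as in [4, 13], and the domination argument of [2]. Its counting of kernel vectors is a standard method for sparse binary matrices (see e.g., [10]).

**Organization.** Section 2 gives the definitions. Section 3 presents the isolating algorithm, and Section 4 presents the matching lower bound. Section 5 treats distinct queries. Section 6 lists open questions.

## 2 MODEL DESCRIPTION AND PROBLEM FORMULATION

Let $G(V,E)$ be a known directed graph without loops or parallel edges, with $m=|E|\ge1$. Write $N(v)$ for the set of in-neighbors of $v$. The unknown probabilities form a vector $p\in(0,1/2]^E$ with extreme values $p_{\min}$ and $p_{\max}$, and $R=p_{\max}/p_{\min}$.

**Active query model.** A query is a set $S\subseteq V$. In response, each node $v\notin S$ *fires*, independently of all other nodes and queries, with probability
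$$P_v(S)=1-\prod_{u\in S\cap N(v)}(1-p_{uv}).$$
We put
$$d_v(S)=|S\cap N(v)|,\qquad p_v(S)=\sum_{u\in S\cap N(v)}p_{uv}.$$
The query $S$ **exposes** the edge $(u,v)$ if $u\in S$ and $v\notin S$. It **isolates** the edge if, in addition, $d_v(S)=1$.

**Algorithms.** Throughout, $0<\epsilon\le1/6$, $0<\delta\le1/(10m)$ and $L=\ln(m/\delta)$. Algorithms may be randomized and adaptive. An algorithm is **valid** if, for every $p\in(0,1/2]^E$, it halts almost surely and its output satisfies
$$\Pr\big(|\hat p_e-p_e|\le\epsilon p_e\text{ for all }e\in E\big)\ge1-\delta .$$
It is **isolating** if it reads the response of $v$ to $S$ only when $d_v(S)=1$. An isolating algorithm may still issue arbitrary queries and measure many edges at once. We write $Q_p(\mathcal A)$ for the expected number of queries that $\mathcal A$ makes under $p$. All implied constants are absolute. Chernoff bounds and the local lemma are used in their standard forms [5].

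**Problem 2.1 (Price of Isolation).** *How much larger must $Q_p$ be for a valid isolating algorithm than for an unrestricted valid algorithm?*

**Fan-out edge coloring.** In a fan-out edge coloring, the edges entering a node have distinct colors, and none of these colors appears on an edge leaving that node. Let $\tau(G)$ be the least number of colors. In [1], each color class gives the query consisting of its tails, and the proof of Theorem 3.2 there treats this query as isolating every edge of the class. This can fail, because an active node also transmits along its edges of other colors.

For example, take three source nodes, and one sink for each pair of sources. Two colors suffice. In any 2-coloring, the first query contains a member of every pair, so it contains both members of some pair. If all probabilities equal $q$, an edge into that pair's sink is estimated as $2q-q^2$. Our proofs do not use the results of [1].

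## 3 RESULTS FOR ISOLATING ALGORITHMS

**Overview.** We first derive a linear program that bounds the cost of every valid algorithm from below. We then convert its solutions into isolating schedules by deleting active nodes at random. Finally, we show that an algorithm can match these schedules without knowing $p$.

**A bound on the optimal number of queries.** Let $\Lambda=\Lambda(G,p)$ be the minimum of $\sum_Sx_S$ over nonnegative weights on queries satisfying
$$\sum_{S\text{ exposes }e}x_S\,\frac{p_e^2}{p_v(S)}\ \ge\ 1\qquad\text{for every }e=(u,v)\in E. \tag{1}$$
Singleton queries show that $\Lambda\le\sum_e1/p_e$.

**Lemma 3.1.** *Let $\mathcal A$ be valid.*

*(i) $Q_p(\mathcal A)\ge \Lambda L/(288\epsilon^2)$.*

*(ii) If $\mathcal A$ is isolating and no query isolates two edges of $F\subseteq E$, then $Q_p(\mathcal A)\ge \frac{L}{288\epsilon^2}\sum_{e\in F}1/p_e$.*

**Proof.** Let $n_S$ be the expected number of uses of $S$ under $p$. Fix $e=(u,v)$, and obtain $p'$ from $p$ by replacing $p_e$ with $(1-3\epsilon)p_e$. The event $\hat p_e\ge(1-\epsilon)p_e$ has probability at least $1-\delta$ under $p$ and at most $\delta$ under $p'$.

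Let $\mathrm{KL}_S$ be the divergence of the observation at $S$ under $p$ from that under $p'$. The change-of-measure inequality [16, Lemma 1] says that $\sum_Sn_S\mathrm{KL}_S$ is at least the binary divergence between the two probabilities of any event determined at termination. Hence
$$\sum_S n_S\,\mathrm{KL}_S\ \ge\ \ln\frac1{2.4\delta}\ \ge\ \frac L4 ,$$
where the last step uses $\delta\le1/(10m)$.

Only the response of $v$ contributes to $\mathrm{KL}_S$, and only when $S$ exposes $e$. For such an $S$, let $P$ and $P'$ be the two firing probabilities. Since $1-p'_e\ge1/2$, we have $|P-P'|\le6\epsilon p_e(1-P')$. Also,
$$\frac{P'}{1-P'}=\prod_{z\in S\cap N(v)}\frac1{1-p'_{zv}}-1\ \ge\ \sum_{z\in S\cap N(v)}p'_{zv}\ \ge\ \frac{p_v(S)}2 .$$
Therefore
$$\mathrm{KL}_S\le\frac{(P-P')^2}{P'(1-P')}\le72\epsilon^2\frac{p_e^2}{p_v(S)} .$$
So the weights $x_S=288\epsilon^2n_S/L$ satisfy (1), which proves (i).

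If $\mathcal A$ is isolating, only queries that isolate $e$ contribute, and these have $p_v(S)=p_e$. Thus $\sum_{S\text{ isolates }e}x_S\ge1/p_e$. Summing over $F$ proves (ii). □

**Lemma 3.2.** *For every node $v$, $\sum_{u\in N(v)}1/p_{uv}\le\Lambda$. Consequently,*
$$1/p_{\min}\le\Lambda,\qquad \Delta_{\rm in}/p_{\max}\le\Lambda,\qquad p_v(S)\ge d_v(S)^2/\Lambda .$$

**Proof.** Divide (1) by $p_e$ and sum over the edges entering $v$. Each $x_S$ then has coefficient 0 or 1, which gives the main inequality. The first two consequences are immediate. The third follows from the Cauchy–Schwarz inequality over $S\cap N(v)$. □

The last inequality is the source of the cube root. Few edges into a node can be very weak, so the total probability in a pool grows at least quadratically with its size.

**From pooled schedules to isolating schedules.** For $F\subseteq E$, let $\chi(F)$ be the minimum of $\sum_Sy_S$ over nonnegative weights such that $\sum_{S\text{ isolates }e}y_S\ge1$ for every $e\in F$. This function is monotone and subadditive, and $\chi(F)\le|F|$. For $D>0$, put $F_D=\{e:p_e\le1/D\}$.

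**Lemma 3.3.** *For every $D>0$,*
$$\chi(F_D)\le\min\left\{6\Delta_{\rm in},\ \ 6\Big(\frac\Lambda D\Big)^{3/2},\ \ \frac{8\Lambda\ln(2\Delta_{\rm in})}{D^2p_{\min}}\right\}.$$

**Proof.** Activate each node independently with probability $t=1/(\Delta_{\rm in}+1)$. This isolates any given edge with probability at least $t(1-t)^{\Delta_{\rm in}}\ge1/(6\Delta_{\rm in})$, which gives the first bound.

For the other two bounds, we may assume $F_D\ne\emptyset$, so that $D\le\Lambda$. Let $x$ be an optimal solution of (1). Let $S_t$ be obtained from $S$ by keeping each node independently with probability $t$. Given a finite measure $\mu$ on $[0,1]$, define
$$y_{S'}=\sum_Sx_S\int\Pr(S_t=S')\,d\mu(t).$$
These weights total $\Lambda\,\mu([0,1])$. If $S$ exposes $e=(u,v)$ and $d=d_v(S)$, then $S_t$ isolates $e$ with probability $t(1-t)^{d-1}$. By (1), the weights $y$ are feasible for $\chi(F_D)$ provided that
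$$\int t(1-t)^{d-1}\,d\mu(t)\ \ge\ \frac{p_e^2}{p_v(S)} \tag{2}$$
for all $e\in F_D$ and all $S$ exposing $e$.

For the second bound, put $K=\sqrt{\Lambda/D}\ge1$ and $h=\max(K,d)$. Lemma 3.2 and $p_v(S)\ge p_e$ give
$$\frac{p_e^2}{p_v(S)}\le\min\Big\{\frac1D,\frac{\Lambda}{D^2d^2}\Big\}=\frac{K^2}{Dh^2}.$$
Let $\mu$ have constant density $6K^2/D$ on $[0,1/K]$. The left side of (2) is at least
$$\frac{6K^2}D\int_0^{1/h}t(1-ht)\,dt=\frac{K^2}{Dh^2}.$$
So (2) holds, and the total weight is $6K\Lambda/D=6K^3$.

For the third bound, put $c=1/(D^2p_{\min})$. The right side of (2) is at most $c/d$. Let $\mu$ have density $8c/t$ on $[1/(4\Delta_{\rm in}),1/2]$. On the subinterval $[1/(4d),1/(2d)]$ we have $(1-t)^{d-1}\ge1/2$, so this subinterval contributes at least $c/d$. The total weight is $8c\Lambda\ln(2\Delta_{\rm in})$. □

**The algorithm.** A *trial* of an edge is a query that isolates it, and the trial *succeeds* if the head fires. Put $M=\lceil4\epsilon^{-2}\ln(2m/\delta)\rceil$. An edge is *finished* once it has had $M$ successes. Let $N_e$ be the number of trials of $e$ up to that point.

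> **Algorithm 1: IsolateIC**$(G,\epsilon,\delta)$
>
> 1. For $j=0,1,2,\ldots$, as long as some edge is unfinished:
>    - Let $U_j$ be the set of unfinished edges, and compute optimal weights $y$ for $\chi(U_j)$.
>    - Draw independent queries from the distribution $y/\chi(U_j)$ until every edge of $U_j$ is finished or has had at least $2^jM$ trials in total.
> 2. Output $\hat p_e=M/N_e$ for every $e$.

**Theorem 3.4.** *Let $\rho=\min\{\Delta_{\rm in}^{1/3},\sqrt{R\ln(2\Delta_{\rm in})},R\}$. IsolateIC is valid and isolating. For every $G$, every $p\in(0,1/2]^E$ and every valid algorithm $\mathcal A$,*
$$Q_p(\mathrm{IsolateIC})=O(\rho\Lambda L/\epsilon^2)=O(\rho)\cdot Q_p(\mathcal A).$$

**Proof.** Edges isolated by the same query have distinct heads. We may therefore generate the trial outcomes in advance, as an independent Bernoulli$(p_e)$ sequence for each edge.

*Accuracy.* If $\hat p_e>(1+\epsilon)p_e$, then the first $\lfloor M/((1+\epsilon)p_e)\rfloor$ trials contain at least $M$ successes. If $\hat p_e<(1-\epsilon)p_e$, then the first $\lfloor M/((1-\epsilon)p_e)\rfloor$ trials contain at most $M-1$ successes. By the Chernoff bounds, each event has probability at most $\exp(-\epsilon^2M/4)\le\delta/(2m)$. A union bound gives the required accuracy.

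*Length of a phase.* Condition on the history before phase $j$, and put $n=2^jM$. Each query isolates any given edge of $U_j$ with probability at least $1/\chi(U_j)$. A block of $\lceil2n\chi(U_j)\rceil$ queries therefore isolates every edge of $U_j$ at least $n$ times, except with probability $m\exp(-n/4)\le1/2$. The expected length of the phase is thus at most $6M2^j\chi(U_j)$.

*Edges that finish late.* Call $e$ *late* in phase $j$ if $e\in U_j$ and $z=2^jp_e>4$. A late edge has fewer than $M$ successes among its first $2^{j-1}M$ trials, although the expected number is $zM/2>2M$. This has probability at most $\exp(-zM/16)$. Hence
$$\sum_j2^j\Pr(e\text{ is late in phase }j)\le\frac1{p_e}\sum_{z=2^jp_e>4}z\exp(-zM/16)\le\frac{8\exp(-M/4)}{p_e}\le\frac{4\Lambda}m .$$

*Total cost.* Every edge of $U_j$ that is not late belongs to $F_{2^{j-2}}$. Subadditivity gives
$$Q_p(\mathrm{IsolateIC})\le24M\Big(\Lambda+\sum_DD\,\chi(F_D)\Big), \tag{3}$$
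where $D$ ranges over the powers of two. We bound the sum in three ways, using Lemmas 3.2 and 3.3.

- Each term is at most $6\min\{\Delta_{\rm in}D,\ \Lambda^{3/2}D^{-1/2}\}$. These bounds decay geometrically on both sides of $D=\Lambda\Delta_{\rm in}^{-2/3}$. The sum is $O(\Delta_{\rm in}^{1/3}\Lambda)$.
- Each term is at most $8\Lambda\min\{p_{\max}D,\ \ln(2\Delta_{\rm in})/(p_{\min}D)\}$. The same reasoning gives $O(\Lambda\sqrt{R\ln(2\Delta_{\rm in})})$.
- Terms with $D>1/p_{\min}$ vanish. The sum is therefore at most $12\Delta_{\rm in}/p_{\min}\le12R\Lambda$.

In particular, the algorithm halts almost surely. Since $M=O(L/\epsilon^2)$, inequality (3) and Lemma 3.1(i) complete the proof. □

Thus isolation costs only a constant factor when the probabilities are comparable. This is the case in the second set of experiments in [1], where $R\le5$.

## 4 A NETWORK ON WHICH ISOLATION IS EXPENSIVE

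### 4.1 Construction

Fix $k\ge2$. The network $G_k$ has a *source* $u_{ij}$ and a *target* $v_{ij}$ for each row $i\in\{1,\ldots,k\}$ and column $j\in\{1,\ldots,k^2\}$. The edges entering $v_{ij}$, and their probabilities $p^*$, are as follows.

| Type | Tail | Probability |
|---|---|---|
| medium | $u_{ij}$ | $1/(2k)$ |
| weak | $u_{i'j}$ with $i'>i$ | $1/(2k^2)$ |
| strong | $u_{i'j'}$ with $i'\le i$ and $j'\ne j$ | $1/2$ |

We also add the reverse of every edge, with probability $1/2$, and call these edges strong too. So $G_k$ is an undirected bipartite graph with each edge taken in both directions. It has $2k^3$ nodes, $\Delta_{\rm in}\le k^3$ and $R=k^2$.

Activating a row of sources measures weak edges cleanly. Activating a column exposes $k$ medium edges at once, each mixed with weak edges whose total probability is less than its own. That contribution can be subtracted at little cost, but an isolating algorithm must avoid it altogether.

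### 4.2 Results

**Theorem 4.1.** *On $G_k$, every valid isolating algorithm $\mathcal I$ has $Q_{p^*}(\mathcal I)=\Omega(k^4L/\epsilon^2)$. There is a valid algorithm $\mathcal A$ with $Q_{p^*}(\mathcal A)=O(k^3L/\epsilon^2)$.*

**Proof.** *Isolating algorithms.* Consider two medium edges, with distinct indices $(i,j)$ and $(i',j')$. If $j=j'$, order them so that $i'>i$. If $j\neq j'$, order them so that $i'\le i$. In both cases, $u_{i'j'}$ and $u_{ij}$ are distinct in-neighbors of $v_{ij}$. So no query isolates both edges. There are $k^3$ medium edges, each with $1/p^*_e=2k$, and Lemma 3.1(ii) gives the first claim.

*A pooling algorithm.* Put $\eta=\epsilon/24$ and $M'=\lceil CL/\epsilon^2\rceil$ for a large absolute constant $C$. Algorithm $\mathcal A$ queries

- each of the $2k^3$ singletons $M'$ times,
- each of the $k$ rows of sources $k^2M'$ times, and
- each of the $k^2$ columns of sources $kM'$ times.

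This takes $4k^3M'$ queries.

To a strong, weak or medium edge $e$, assign respectively the singleton, row or column that contains its tail. Let $P_e$ be the probability that the head of $e$ fires under this query, and let $P_e^*$ be its value under $p^*$. The *test* for $e$ passes if the observed firing frequency is within $\eta P^*_e$ of $P_e^*$. If all tests pass, $\mathcal A$ outputs $p^*$. Otherwise it runs IsolateIC with parameters $\epsilon$ and $\delta/2$ on fresh queries.

Since $P_e^*\ge p_e^*$, the number of repetitions in each test is at least $M'/(2P_e^*)$. For large $C$, the Chernoff bounds and monotonicity of binomial tails give two facts.

(a) If $p=p^*$, each test fails with probability at most $\delta/(2m)$.

(b) If $|P_e-P^*_e|>2\eta P_e^*$, the test for $e$ passes with probability at most $\delta/2$.

*Validity.* Suppose first that $|P_e-P^*_e|\le2\eta P_e^*$ for all $e$. We show that $p^*$ is then an accurate output. Strong and weak edges are isolated by their assigned queries. For these edges $P_e=p_e$, so $|p_e-p_e^*|\le2\eta p_e^*$.

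For a medium edge $e$, we have $1-P_e=(1-p_e)\pi$, where $\pi$ is the product of $1-p_f$ over the fewer than $k$ weak edges $f$ with the same head. Let $\pi^*$ be the value of $\pi$ under $p^*$. The bound for weak edges gives $\pi\ge1/2$ and $|\pi-\pi^*|\le\eta/k$. Also $P_e^*\le1/k$ and $1-P_e^*\le\pi^*$. Hence
$$|p_e-p_e^*|=\left|\frac{1-P_e}{\pi}-\frac{1-P_e^*}{\pi^*}\right|\le\frac{|P_e-P_e^*|+|\pi-\pi^*|}{\pi}\le\frac{6\eta}k=\frac{\epsilon p_e^*}2 .$$
Thus every edge satisfies $|p_e-p_e^*|\le\epsilon p_e^*/2\le\epsilon p_e$.

If the supposition fails, (b) shows that all tests pass with probability at most $\delta/2$. In either case, IsolateIC adds at most $\delta/2$ to the error probability. So $\mathcal A$ is valid.

*Cost at $p^*$.* By (a), IsolateIC is called with probability at most $\delta/2\le1/m$. Since $\Lambda\le\sum_e1/p^*_e\le2k^2m$, Theorem 3.4 bounds the expected cost of such a call by $O(k^3mL/\epsilon^2)$. The total expected cost is $O(k^3L/\epsilon^2)$. □

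Algorithm $\mathcal A$ is tuned to $p^*$, but the lower bound also covers isolating algorithms tuned to $p^*$. The gap is therefore due to pooling. Together, Theorems 3.4 and 4.1 answer Problem 2.1.

**Corollary 4.2.** *Under the assumptions of Section 2, the worst-case price of isolation is $\Theta(d^{1/3})$ over networks of maximum indegree at most $d$, and $\Theta(n^{1/3})$ over networks with at most $n$ nodes.*

## 5 THE NUMBER OF DISTINCT QUERIES

### 5.1 Problem Definition and Results

When setting up a configuration is expensive and repeating it is cheap, the relevant cost is the number of distinct queries. Call a family $\mathcal S$ of queries **identifying** if the distributions of the responses to its members determine $p$. Let $\iota(G)$ be the least size of such a family.

For a node $v$, let $A_v$ be the 0–1 matrix with a row for each $S\in\mathcal S$ that avoids $v$ and a column for each $u\in N(v)$. The entry is 1 exactly when $u\in S$.

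**Lemma 5.1.** *A family is identifying if and only if every $A_v$ has linearly independent columns over $\mathbb R$. Moreover, $\iota(G)\ge\tau(G)$.*

**Proof.** Put $\theta_u=-\ln(1-p_{uv})$ for $u\in N(v)$. Then $-\ln(1-P_v(S))=(A_v\theta)_S$. Independent columns therefore determine $\theta$. Conversely, a nonzero kernel vector gives an undetectable perturbation of any interior point.

Now suppose the family is identifying. Choose a nonsingular square submatrix of $A_v$ that uses all the columns, and a nonzero term of its determinant. This term assigns distinct queries to the edges entering $v$, each exposing its edge. Use these queries as colors. A color entering $v$ avoids $v$, while a color leaving $v$ contains $v$. So we obtain a fan-out edge coloring. □

Upper bounds on $\tau$ do not carry over to $\iota$. For example, $n$ sources with one sink per pair have $\tau=2$ but $\iota\ge\log_2n$, because no two sources can belong to exactly the same queries.

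**Theorem 5.2.** *If all indegrees and outdegrees of $G$ are at most $\Delta$, then, as $\Delta\to\infty$,*
$$\iota(G)\le\Delta+\ln\Delta+O(\sqrt{\ln\Delta}).$$
*Some such networks have $\iota(G)\ge\Delta+(1-o(1))\ln\Delta$.*

By comparison, isolating every edge takes $\Theta(\Delta\log\Delta)$ distinct queries in the worst case [3].

### 5.2 A Random Family of Queries

Assume that $\Delta$ is large, and set
$$g=\lceil3\sqrt{\ln\Delta}\,\rceil,\qquad w=\lceil\ln\Delta\rceil+g,\qquad s=2g+12,\qquad T=\Delta+w .$$
Choose integers $B_1,\ldots,B_w$ with sum $T$ that differ by at most one, and let $B$ be the largest.

Each node independently picks $w+s$ uniform symbols. The $b$-th symbol comes from $\{1,\ldots,B_b\}$ for $b\le w$, and the last $s$ symbols are bits. For each position and each symbol, the nodes having that symbol in that position form a query. There are $\Delta+w+2s$ queries.

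Fix $v$ and condition on its symbols. Adding dummy columns if necessary, assume $|N(v)|=\Delta$. Then $A_v$ consists of a $\Delta\times\Delta$ matrix $A$ and $s$ independent uniform 0–1 rows. The columns of $A$ are independent copies of a vector $a$ with $w$ independent blocks. Block $b$ has length $B_b-1$ and is uniform over the unit vectors and the zero vector.

**Lemma 5.3.** *With probability $1-O(\Delta^{-3})$, the real rank of $A$ is at least $\Delta-2g$.*

**Proof.** It suffices to bound the dimension of the left kernel $W$ of $A$ over $\mathbb F_2$, since the real rank is at least the binary rank.

For $y\in\mathbb F_2^\Delta$, append a zero to each block. Let $h(y)$ be the Hamming distance from the resulting word to the space of words that are constant on each block. The function $h$ is subadditive. The difference from a nearest such word determines $y$, so at most $\binom Th$ vectors have $h(y)=h$. If block $b$ contributes $h_b$ to $h=h(y)$, then
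$$\beta(y):=\big|\mathbb E(-1)^{y\cdot a}\big|=\prod_b\Big(1-\frac{2h_b}{B_b}\Big)\le\Big(1-\frac{2h}{wB}\Big)^w\le\exp(-2h/B).$$
Also, $\Pr(y\in W)\le((1+\beta(y))/2)^\Delta$.

Call $y$ *light* if $h\le g$, *heavy* if $h>0.45T$, and *intermediate* otherwise. We first bound the expected number of intermediate vectors in $W$, in three ranges.

*Range $g<h\le B$.* Put $\lambda=\Delta/B$, so that $w-1\le\lambda\le w$. Using $(1+\exp(-2z))/2\le\exp(-z+z^2/2)$, the expected number for a given $h$ is at most
$$\left[3T\exp(-\lambda)\cdot\frac{\exp(\lambda h/(2B))}{h}\right]^h .$$
The last fraction is log-convex in $h$ and is at most 2 at both $h=1$ and $h=B$. The expression is therefore at most $(36\exp(-g))^h$. The sum over $h>g$ is $O(\Delta^{-3})$.

*Range $B<h\le T/100$.* There are at most $1.06^T$ such vectors, and each lies in $W$ with probability at most $0.57^\Delta$.

*Range $T/100<h\le0.45T$.* There are at most $2^{0.993T}$ such vectors, and each lies in $W$ with probability at most $(1/2+o(1))^\Delta$.

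The last two ranges contribute exponentially small amounts. So $W$ contains an intermediate vector with probability $O(\Delta^{-3})$.

Next, a heavy vector has $\beta(y)\le(0.1+o(1))^w\le\Delta^{-2}$. Let $Y$ be a $g$-dimensional subspace whose nonzero vectors are all heavy. Then
$$\Pr(a\perp Y)=2^{-g}\sum_{y\in Y}\mathbb E(-1)^{y\cdot a}\le2^{-g}(1+2^g\Delta^{-2}).$$
There are at most $4\cdot2^{g(\Delta-g)}$ subspaces of dimension $g$. Thus $W$ contains such a $Y$ with probability at most $4\cdot2^{-g^2}\exp(2^g/\Delta)=O(\Delta^{-3})$.

Suppose neither event occurs. By subadditivity, the light vectors of $W$ form a subspace $W_0$. Since $2g<B_b/2$ for all $b$, taking the difference from the nearest blockwise constant word is a linear injection on $W_0$. Every vector in its image has weight at most $g$. The sum of a reduced echelon basis has weight at least the dimension, so $\dim W_0\le g$. All nonzero vectors of a complement of $W_0$ in $W$ are heavy, so that complement has dimension less than $g$. Hence $\dim W\le2g$. □

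**Lemma 5.4.** *With probability $1-O(\Delta^{-3})$, every nonzero real vector $x$ with $Ax=0$ has more than $\sqrt\Delta$ nonzero entries.*

**Proof.** Suppose the support of $x$ is a set $J$ of size $\ell\le\sqrt\Delta$. In each position $b\le w$, every symbol used by $J$, other than the symbol of $v$, must be used at least twice. Reveal the symbols of $J$ in order. At least $\ell/2$ of them must repeat an earlier symbol or that of $v$. Each does so with conditional probability at most $\ell/B_b\le\Delta^{-1/3}$.

The positions are independent, so a union bound over $J$ gives probability at most
$$\sum_{\ell\ge1}\Delta^\ell\big(2\Delta^{-1/6}\big)^{\ell w}=O(\Delta^{-3}).\qquad\square$$

**Proof of Theorem 5.2.** Fix a matrix $A$ that satisfies Lemmas 5.3 and 5.4, and append the $s$ uniform rows one at a time. While the real kernel is nonzero, it contains a vector with more than $\sqrt\Delta$ nonzero entries.

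By the Erdős–Littlewood–Offord inequality [12], a uniform 0–1 row is orthogonal to a fixed vector with $n$ nonzero entries with probability at most $n^{-1/2}$. So each new row fails to shrink a nonzero kernel with probability at most $\Delta^{-1/4}$. A nonzero kernel survives all $s=2g+12$ rows only if at least 13 of them fail. This has probability at most $s^{13}\Delta^{-13/4}=O(\Delta^{-3})$.

Thus $A_v$ has dependent columns with probability $O(\Delta^{-3})$. This event depends only on the symbols of $N(v)\cup\{v\}$, so it is mutually independent of all but at most $(\Delta+1)^2$ of the other such events. By the local lemma, some choice of symbols avoids them all. Lemma 5.1 then gives the upper bound.

For the lower bound, there are $\Delta$-regular graphs on $n$ nodes in which every dominating set has size at least $\gamma=(1-o(1))n\ln\Delta/\Delta$ [6, Section 2]. Take each edge in both directions. In any color class of a fan-out edge coloring, the heads are distinct and the remaining nodes form a dominating set. So a class has at most $n-\gamma$ edges, and
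$$\iota(G)\ge\tau(G)\ge\frac{n\Delta}{n-\gamma}\ge\Delta+(1-o(1))\ln\Delta.\qquad\square$$

## 6 FUTURE WORK

IsolateIC solves linear programs of exponential size, and it would be useful to know on which networks its guarantee can be achieved in polynomial time. Our bounds in terms of $R$ differ by a factor of at most $O(\sqrt{\ln(2\Delta_{\rm in})})$, and we have not determined whether this factor is needed. One can also ask how the price falls when each observation may involve up to $r$ active in-neighbors. Finally, the queries of Theorem 5.2 may need exponentially many repetitions, and the tradeoff between distinct queries and total queries remains open.
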